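# Which Experimental Designs Have a Neyman Variance Estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman's variance estimator for a completely randomized experiment is never too small on average, and it is unbiased when treatment effects are constant. The version given by Pashley and Miratrix for small blocks of unequal size needs every block to hold less than half of the units. We show that this threshold governs all randomized experiments. Every design, with any number of treatments, partitions its units into *implicit blocks*. An estimator with Neyman's two properties exists if and only if no implicit block holds more than half of the units, and the impossibility covers every function of the data. We then ask for estimators that are also never negative. For blocked experiments the same condition suffices. For any two-arm design that treats the two labels symmetrically, such as rerandomization, one exists whenever no eigenvalue of the assignment covariance matrix exceeds half of its trace. This constant is again sharp.

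## 1 Introduction

Randomization-based inference for an average effect rests on a compromise due to Neyman (1923/1990). The variance of the effect estimator involves pairs of potential outcomes that are never seen together, so it cannot be estimated without bias. Neyman found an estimator whose bias is never negative and vanishes when all units respond to treatment equally. The first property protects against effect heterogeneity, and the second makes that protection free when there is none. We call any estimator with both properties a *Neyman estimator*.

Such estimators are known for large blocks and for matched pairs (Imai, 2008). Pashley and Miratrix (2021) found one for blocks of varying size with a single treated or control unit, provided that each block has less than half of the units. Two recipes cover wider ground. Mukerjee et al. (2018) obtain an estimator from any matrix that meets certain constraints. Chattopadhyay and Imbens (2024) obtain exact results for designs with a special combinatorial structure, and asymptotic results for others. When a recipe fails, it does not tell us whether some other estimator would succeed.

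There is also a practical gap. General formulas divide by joint assignment probabilities and can return a negative variance, which gives no standard error. Many experiments now use rerandomization or another balancing algorithm. To our knowledge, no nonnegative estimator with both of Neyman's properties has been available for general designs of this kind.

We give two main results.

1. **Existence, for all designs** (Theorem 3.3.1). Link two units when some pair of their potential outcomes can never be observed together. A Neyman estimator exists exactly when no connected component of this graph has more than half of the units. No restriction is placed on the form of the estimator. For example, a single Latin square has no Neyman estimator at all.

2. **Nonnegativity, for symmetric designs** (Theorem 4.2.1). Suppose that exchanging the labels "treatment" and "control" leaves the design unchanged. A nonnegative Neyman estimator then exists if the largest eigenvalue of the assignment covariance matrix is at most half of its trace. No independence is needed. One construction reproduces Neyman's formula, the matched pairs formula and the Pashley–Miratrix formula.

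The closest work to the first result is Mukerjee and Dasgupta (2022). For unbalanced split-plot designs, they showed that the matrix behind their quadratic estimator exists exactly when the largest whole plot is smaller than the others combined. The constructive half of our first result assembles these earlier ideas. Its new part is the proof that nothing outside the quadratic class can help. Harshaw et al. (2026) and Klosin and Roth (2026) study admissibility among quadratic estimators for general designs. Bai et al. (2026) study worst-case bias among graph-Laplacian estimators for finely stratified designs.

Section 2 fixes notation. Section 3 settles existence and Section 4 treats nonnegativity. Section 5 works through examples, including two that mark the limits of the results. All proofs are in the Supplementary Material.

## 2 Overall setup and notation

There are $n$ units and $J\ge2$ treatments. The sample $\mathcal S=(Y_i(z))$ is a fixed table of potential outcomes, which may be any real numbers. A *design* is any known distribution for the assignment $Z=(Z_1,\dots,Z_n)$, and we observe $Y_i^{obs}=Y_i(Z_i)$. Write
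$$\pi_i(z)=P(Z_i=z),\qquad \pi_{ij}(z,z')=P(Z_i=z,\ Z_j=z').$$

Fix a nonzero contrast $g$, so that $\sum_z g(z)=0$. With two arms, $g(t)=1$ and $g(c)=-1$. The unit effects, their average and their deviations are
$$\tau_i=\sum_z g(z)Y_i(z),\qquad \tau_{\mathcal S}=\frac1n\sum_i\tau_i,\qquad \delta_i=\tau_i-\tau_{\mathcal S},$$
and $\boldsymbol\tau=(\tau_1,\dots,\tau_n)'$. Call $z$ *active* if $g(z)\ne0$, and assume that $\pi_i(z)>0$ for active $z$. We use the unbiased Horvitz–Thompson estimator
$$\widehat\tau=\frac1n\sum_i X_i,\qquad X_i=\frac{g(Z_i)Y_i^{obs}}{\pi_i(Z_i)}.$$
In a blocked experiment this is the usual size-weighted average of the within-block differences in means.

A *variance estimator* $\widehat\sigma^2$ is any real function of $(Z,Y^{obs})$. It may depend on the design and on fixed covariates. It is *quadratic* if, for each assignment, it is a quadratic form in $Y^{obs}$. Its bias is
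$$b(\mathcal S)=\mathbb E[\widehat\sigma^2\mid\mathcal S]-\operatorname{var}(\widehat\tau\mid\mathcal S).$$
We distinguish three properties.

(a) *Conservative:* $b(\mathcal S)\ge0$ for every table.

(b) *Null-exact:* $b(\mathcal S)=0$ under the sharp null, that is, whenever $Y_i(z)=m_i$ for all $i$ and $z$.

(c) *Neyman:* conservative, with $b(\mathcal S)=0$ for every additive table $Y_i(z)=m_i+\theta_z$.

For $m\in\mathbb R^n$, the table $\mathcal S+m$ adds $m_i$ to every outcome of unit $i$. This changes baselines and leaves all effects as they were.

Distinct units $i$ and $j$ are *linked* if $\pi_{ij}(z,z')=0$ for some active $z$ and $z'$, possibly equal. The *implicit blocks* are the connected components of the resulting graph. Let their sizes be $N_1\ge\dots\ge N_L$, their shares $w_l=N_l/n$, and their average effects $\bar\tau_l$.

As an illustration, take a two-arm blocked experiment. A *small* block, with exactly one treated or exactly one control unit, is an implicit block. In a *big* block, with at least two of each, every unit is an implicit block by itself.

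## 3 Variance estimation

### 3.1 Quadratic estimators

Let $\mathcal Q$ be the set of positive semidefinite $n\times n$ matrices with $Q_{ij}=1$ whenever $i$ and $j$ lie in the same implicit block, including $i=j$. For $Q\in\mathcal Q$, the estimator of Mukerjee et al. (2018) can be written as
$$\widehat\sigma^2_Q=\widehat\tau^{\,2}-\frac1{n^2}\sum_{i\ne j}(1-Q_{ij})\frac{\pi_i(Z_i)\pi_j(Z_j)}{\pi_{ij}(Z_i,Z_j)}X_iX_j. \tag{1}$$
Its bias is $\boldsymbol\tau'Q\boldsymbol\tau/n^2$, so it is a Neyman estimator when $Q\mathbf 1=0$. If $w_1<1/2$, we can get such a matrix by applying the Pashley–Miratrix weights to the implicit blocks:
$$a_l=\frac{c\,w_l^2}{1-2w_l},\qquad c=\Big(1+\sum_l\frac{w_l^2}{1-2w_l}\Big)^{-1}. \tag{2}$$

**Implicit Block Variance Estimator:** $\widehat\sigma^2_{(IB)}$ is Equation 1 with the symmetric matrix $Q$ defined by
$$\frac{\boldsymbol\tau'Q\boldsymbol\tau}{n^2}=\sum_l a_l(\bar\tau_l-\tau_{\mathcal S})^2. \tag{3}$$

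Supplementary Material A verifies the bias formula and shows that this $Q$ belongs to $\mathcal Q$.

*Remark.* When all blocks are small, $\widehat\sigma^2_{(IB)}$ is the unified small block estimator of Pashley and Miratrix. They suggest that it lies outside the class of Mukerjee et al., because the coefficient matrix they derive is not symmetric. Equation 1 depends only on the symmetric part of that matrix, however, and the symmetric part lies in $\mathcal Q$.

### 3.2 Arbitrary estimators

An estimator could use ranks, fitted models or any other feature of the data. The next result shows that a quadratic estimator nevertheless lies behind it.

**Theorem 3.2.1.** *Let $\widehat\sigma^2$ be any conservative, null-exact estimator, under any design.*

*(a) There is a $Q\in\mathcal Q$ such that, for every table $\mathcal S$,*
$$\inf_{m}b(\mathcal S+m)\ \le\ \frac{\boldsymbol\tau'Q\boldsymbol\tau}{n^2}\ \le\ \sup_m b(\mathcal S+m).$$

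*(b) No conservative estimator has bias at most $b$ for every table and strictly less for some table.*

The proof, in Supplementary Material B, starts from a conservation law. The total bias over certain rearrangements of a table is the same for all null-exact estimators. This bounds the bias without any regularity assumption, and lets us average it over baselines as in the Hunt–Stein argument.

### 3.3 Existence and worst-case bias

**Theorem 3.3.1 (Existence).** *For any design and any contrast, a Neyman estimator exists if and only if $w_1\le1/2$.*

*If $w_1>1/2$, every conservative, null-exact estimator satisfies*
$$\sup_m b(\mathcal S+m)\ge(2w_1-1)^2\,\tau_{\mathcal S}^2$$
*for every additive table $\mathcal S$. One quadratic estimator attains this bound for all additive tables at once.*

The lower bound does not shrink with $n$. Past the threshold, the unavoidable bias is of the order of the squared treatment effect.

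Below the threshold, the largest implicit block determines the cost of heterogeneity. Let $\Lambda(\widehat\sigma^2)$ be the smallest constant, possibly infinite, such that $b(\mathcal S)\le\Lambda\sum_i\delta_i^2/n^2$ for all tables. Neyman's original estimator has $\Lambda=n/(n-1)$.

**Corollary 3.3.1.** *If $w_1<1/2$, the minimum of $\Lambda$ over all conservative estimators is*
$$\Lambda^*=\min\{\lambda_{\max}(Q):Q\in\mathcal Q,\ Q\mathbf 1=0\},$$
*and*
$$\frac{N_1}{1-w_1}\le\Lambda^*\le\Lambda(\widehat\sigma^2_{(IB)})\le\frac{N_1}{(1-w_1)^2}.$$

Thus $\widehat\sigma^2_{(IB)}$ is within a factor $1/(1-w_1)$ of the best worst-case bias, in every design where it is defined. Both results are proved in Supplementary Material C.

## 4 Nonnegative variance estimation

Equation 1 can be negative. We now restrict attention to two arms and require $\widehat\sigma^2\ge0$ for all data.

**Related work.** Chattopadhyay and Imbens (2024) build estimators from observable contrasts, which requires the design to contain suitable substitutes for each assignment. They also study imputation of the missing outcomes, which is asymptotically unbiased under constant effects. The equations below descend from those of Hartley et al. (1969) for one unit per stratum and from the minimum norm principle of Rao (1970). In general, solving such linear equations does not guarantee nonnegativity.

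### 4.1 Hybrid experiments

Consider independently randomized blocks of sizes $n_k$, some small and some big. Let $\widehat\tau_k$ be the difference in means in block $k$. For a big block, let $\widehat\sigma_k^2$ be Neyman's estimator of its variance. When every small block has $n_k<n/2$, take $c$ from Equation 2.

**Unified Hybrid Variance Estimator:**
$$\widehat\sigma^2_{(HY)}=c\sum_{k\text{ small}}\frac{n_k^2}{n(n-2n_k)}(\widehat\tau_k-\widehat\tau)^2+c\sum_{k\text{ big}}\frac{n_k}{n(n-2)}\Big\{(\widehat\tau_k-\widehat\tau)^2+(n_k-1)\widehat\sigma_k^2\Big\}.$$

**Theorem 4.1.1.** *For a blocked experiment, the following are equivalent:*

*(a) a Neyman estimator exists;*

*(b) a nonnegative Neyman estimator exists;*

*(c) no small block has more than $n/2$ units.*

*If every small block has fewer than $n/2$ units, then $\widehat\sigma^2_{(HY)}$ is a nonnegative Neyman estimator, with bias given by Equation 3.*

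See Supplementary Material D for the proof.

*Remark.* The hybrid estimators of Pashley and Miratrix treat the small blocks as a separate experiment. They are therefore unavailable with one small block, or with two of different sizes. The formula above covers these cases. It reduces to their small block estimator when all blocks are small, and to their estimator for simple random sampling when all blocks are big.

### 4.2 Symmetric designs

Code the assignment as $D\in\{-1,1\}^n$, with $1$ for treatment. The design is *symmetric* if $D$ and $-D$ have the same distribution. Any procedure that splits the units in two and then flips a coin to decide which part is treated is symmetric. Let
$$\Sigma=\mathbb E[DD'],\qquad \rho=\frac{\lambda_{\max}(\Sigma)}{n},\qquad P=I-\frac{DD'}n.$$
Since $\operatorname{tr}\Sigma=n$, the number $\rho$ is the share of the randomness that lies in the leading direction. It will play the part of $w_1$.

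We write a quadratic estimator as $4n^{-2}\,Y^{obs\prime}A(D)Y^{obs}$. For a symmetric matrix $M$, let $M_+$ be the matrix obtained by setting its negative eigenvalues to zero.

**Symmetric Design Variance Estimator:** $\widehat\sigma^2_{(SYM)}$ uses $A(D)=(PGP)_+$, where $G$ is a fixed symmetric matrix solving
$$\mathbb E\big[(PGP)_+\big]=\Sigma. \tag{4}$$

Equation 4 involves only the design, and it is the first-order condition of a convex minimization.

**Theorem 4.2.1 (Nonnegativity).** *Consider any symmetric design.*

*(a) If $\rho\le1/2$, a nonnegative quadratic Neyman estimator exists.*

*(b) If $\rho<1/2$, Equation 4 has a solution, and $\widehat\sigma^2_{(SYM)}$ is such an estimator. Among all such estimators it uniquely minimizes the mean squared Frobenius norm $\mathbb E\|A(D)\|^2$.*

*(c) Conversely, if such an estimator exists, then every unit vector $a$ satisfies*
$$a'\Sigma a+\min_D\,(a'D)^2\le n,$$
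*where the minimum is over possible assignments. In particular, $\rho\le1/2$ is necessary whenever $|a'D|$ is constant for a leading eigenvector $a$ of $\Sigma$.*

See Supplementary Material E.1–E.3 for the proof.

*Remark.* Suppose that block $k$ has only two assignments, $d_k$ and $-d_k$, chosen by independent fair coins. An example is a pair of clusters. Then $\Sigma$ is block diagonal with blocks $d_kd_k'$, and $\rho=w_1$. By Theorem 3.3.1, the constant $1/2$ in (a) cannot be raised, even if we allow nonquadratic or negative estimates.

For these designs with $w_1<1/2$, the block diagonal matrix $G$ with blocks $(a_k/w_k^2)d_kd_k'$ solves Equation 4 and gives the Pashley–Miratrix formula. With equal sizes this is the matched pairs formula. For balanced complete randomization with $n\ge4$, the solution $G=\frac n{n-2}(I-\mathbf 1\mathbf 1'/n)$ gives Neyman's formula.

### 4.3 Computation, bias and stability

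For smaller $\rho$ the truncation in Equation 4 is unnecessary. Define $\mathcal L(G)=G-(\Sigma G+G\Sigma)/n$ and iterate
$$G_{r+1}=\mathcal L^{-1}\Big(\mathbb E\Big[\Big(1-\frac{D'G_rD}{n^2}\Big)DD'\Big]\Big),\qquad G_0=0. \tag{5}$$
In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$, the map $\mathcal L^{-1}$ divides entry $(j,l)$ by $1-(\lambda_j+\lambda_l)/n$. This generalizes the denominator $1-2w_l$ in Equation 2.

**Theorem 4.3.1.** *Consider a symmetric design with $\rho<1/3$. Equation 5 converges geometrically to a positive semidefinite solution $G$ of Equation 4, and*
$$\widehat\sigma^2_{(SYM)}=\frac4{n^2}R'GR,\qquad R=Y^{obs}-\frac{\widehat\tau}{2}D.$$
*Its bias satisfies*
$$b(\mathcal S)\le\frac{\max_i\sum_j\Sigma_{ij}^2}{1-2\rho}\cdot\frac{\sum_i\delta_i^2}{n^2}.$$
*Suppose further that $\rho\le1/4$ and $\sigma^2=\operatorname{var}(\widehat\tau\mid\mathcal S)>0$. Then*
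$$\mathbb E\Big(1-\frac{\widehat\sigma_{(SYM)}}{\sigma}\Big)_+\le\rho\Big(3+\frac{\max_i|\delta_i|}{\sigma}\Big), \tag{6}$$
*and for every additive table,*
$$\mathbb E\Big(\frac{\widehat\sigma_{(SYM)}}{\sigma}-1\Big)^2\le7\rho. \tag{7}$$

See Supplementary Material E.4 for the proof. Suppose that, along a sequence of experiments, $(\widehat\tau-\tau_{\mathcal S})/\sigma$ is asymptotically standard normal and the right side of Equation 6 tends to zero. The usual interval then has at least nominal coverage in the limit, and exactly nominal coverage under additivity.

### 4.4 Effects that vary with covariates

Fogarty (2018) uses covariates to reduce bias in finely stratified experiments. In a symmetric design we can remove the bias entirely on a linear model for the effects. Let $\mathcal T$ be a subspace of $\mathbb R^n$, such as the span of an intercept and some covariates. Let $\Pi(D)$ be the orthogonal projection onto $\{\Sigma^{1/2}(D\circ x):x\in\mathcal T\}$, where $\circ$ is the entrywise product.

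**Theorem 4.4.1.** *If the design is symmetric and $\mathbb E[\Pi(D)]\preceq I/2$, there is a nonnegative, conservative quadratic estimator that is unbiased whenever $\boldsymbol\tau\in\mathcal T$.*

For matched pairs with pair-level covariates, the condition says that no pair has leverage above one half. The matrix statement needed in that case is due to Saunderson et al. (2012). Supplementary Material E.5 extends it to arbitrary random subspaces.

## 5 Examples

Calculations for the last three examples are in Supplementary Material F.

**Latin squares.** The behavior of the usual error estimate for a Latin square without additivity was at issue in the 1935 dispute between Neyman and Fisher (see Sabbaghi and Rubin, 2014). Two plots in the same row or column never share a treatment, so the whole square is one implicit block. By Theorem 3.3.1, *every* variance estimator that is unbiased under additivity is anti-conservative for some table. With two or more independently randomized squares of equal size, a Neyman estimator exists.

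**Balancing algorithms.** Suppose that rerandomization (Morgan and Rubin, 2012) keeps a fraction $p$ of the equal splits, by any criterion that is symmetric in the two arms. Then
$$\rho\le\frac{4\log\{(n+1)/p\}+2\log2}{n}. \tag{8}$$
Theorem 4.2.1 thus applies even for some exponentially small acceptance rates. For the Gram–Schmidt Walk design with equal assignment probabilities and parameter $\phi>0$, Harshaw et al. (2024) show that $\Sigma\preceq I/\phi$. Hence $\rho\le1/(\phi n)$.

**A nearly deterministic design.** Fix an equal split of $n\ge4$ units. Exchange one randomly chosen unit from each side, then flip a coin for the labels. For $n\ge6$ no units are linked, so a Neyman estimator exists. A nonnegative quadratic one exists if and only if $n\le12$. Nonnegativity is therefore a real additional constraint.

**Unequal allocation.** There is an orthogonal array of strength three with 81 rows and 10 three-level columns, in which any two rows agree in one or four columns. It comes from the elliptic quadric in $PG(3,3)$ (Bose, 1947). Take the rows as units, draw a column and a level uniformly, and treat the 27 matching units. No units are linked, and the leading eigenvalue of the assignment covariance is only $1/20$ of its trace. Yet every quadratic Neyman estimator takes negative values. Symmetry cannot be dropped from Theorem 4.2.1.

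## 6 Discussion

The requirement that no block hold half of the units first appears as a restriction on one formula. We have shown that it marks the boundary of Neyman-style variance estimation for the Horvitz–Thompson estimator, in every design. Its spectral form gives nonnegative estimators for symmetric designs with arbitrary dependence. Both conditions can be checked before any outcome is collected.

Some questions remain. Our impossibility result lets outcomes range over the real line, so known bounds on outcomes could change it. Nonnegativity is fully characterized for blocked experiments, but for symmetric designs our necessary and sufficient conditions coincide only in special cases. For general unequal allocation, the last example shows that a different condition is needed. Finally, asymptotic normality must be established separately for the design in use.

---

# Supplementary Material

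A design has finitely many assignments, so expectations over the design are finite sums. Statements about "every $D$" refer to assignments of positive probability.

## A Creation and bias of $\widehat\sigma^2_Q$ and $\widehat\sigma^2_{(IB)}$

Only unlinked pairs contribute to the sum in Equation 1. For such a pair every combination of active treatments is possible, so
$$\mathbb E\Big[\frac{\pi_i(Z_i)\pi_j(Z_j)}{\pi_{ij}(Z_i,Z_j)}X_iX_j\Big]=\sum_{z,z'}g(z)g(z')Y_i(z)Y_j(z')=\tau_i\tau_j.$$
Since $\mathbb E\widehat\tau^{\,2}=\operatorname{var}(\widehat\tau)+\tau_{\mathcal S}^2$ and $Q_{ii}=1$, the bias is
$$\tau_{\mathcal S}^2-\frac1{n^2}\sum_{i,j}(1-Q_{ij})\tau_i\tau_j=\frac{\boldsymbol\tau'Q\boldsymbol\tau}{n^2}.$$

The right side of Equation 3 is nonnegative and vanishes at $\boldsymbol\tau=\mathbf 1$. Hence its matrix satisfies $Q\succeq0$ and $Q\mathbf 1=0$. Expand it in $\bar\tau_1,\dots,\bar\tau_L$, using $\tau_{\mathcal S}=\sum_lw_l\bar\tau_l$. Because $\sum_la_l=1-c$, the coefficient of $\bar\tau_l^2$ is
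$$a_l(1-2w_l)+w_l^2(1-c)=w_l^2.$$
Now $w_l^2\bar\tau_l^2$ is $n^{-2}$ times the squared sum of the effects in implicit block $l$. Thus $Q_{ij}=1$ within implicit blocks, and $Q\in\mathcal Q$.

When all blocks are small, units in different implicit blocks are assigned independently. Equation 1 then becomes $X'QX/n^2=\sum_ka_k(\widehat\tau_k-\widehat\tau)^2$, as stated in Section 3.1.

## B Proof of Theorem 3.2.1 (Arbitrary estimators)

Let $h_{\mathbf z}$ be $\widehat\sigma^2-\widehat\tau^{\,2}$, viewed as a function of the observed outcomes under assignment $\mathbf z$. Then
$$b(\mathcal S)=\tau_{\mathcal S}^2+H(\mathcal S),\qquad H(\mathcal S)=\sum_{\mathbf z}P(Z=\mathbf z)\,h_{\mathbf z}\big(Y_1(z_1),\dots,Y_n(z_n)\big).$$
Null-exactness says that $H$ vanishes on sharp null tables.

*Step 1: the conservation law.* Label the treatments by the integers modulo $J$. For $s\in\mathbb Z_J^n$, let $\mathcal S^s$ be the table with entries $Y_i(z+s_i)$. For each fixed $\mathbf z$, the vector $\mathbf z+s$ runs over $\mathbb Z_J^n$ as $s$ does. Therefore
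$$\sum_sH(\mathcal S^s)=\sum_s\sum_{\mathbf z}P(Z=\mathbf z)\,h_{\mathbf z}\big(Y_1(s_1),\dots,Y_n(s_n)\big).$$
The inner sum is $H$ at the sharp null table with baselines $Y_i(s_i)$, so it is zero. Hence
$$\sum_sb(\mathcal S^s)=q(\mathcal S),\qquad q(\mathcal S):=\sum_s\tau_{\mathcal S^s}^2. \tag{9}$$
The quadratic form $q$ does not depend on the estimator.

This proves (b). A conservative estimator with bias $\tilde b\le b$ is null-exact, so $\tilde b$ also satisfies Equation 9. The nonnegative terms $(b-\tilde b)(\mathcal S^s)$ then sum to zero, and the term $s=0$ gives $\tilde b(\mathcal S)=b(\mathcal S)$.

*Step 2: averaging over baselines.* Since $b\ge0$, Equation 9 gives $0\le b\le q$. Also $0\le\tau_{\mathcal S}^2\le q$, so $|H|\le q$. Both $q$ and $\tau_{\mathcal S}$ are unchanged by $\mathcal S\mapsto\mathcal S+m$, because $g$ sums to zero. Thus $m\mapsto H(\mathcal S+m)$ is bounded.

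Every abelian group has an invariant mean (see Day, 1957). That is, there is a translation-invariant linear functional $\mathrm M$ on all bounded functions on $\mathbb R^n$, with $\inf f\le\mathrm Mf\le\sup f$. Put $\psi(\mathcal S)=\mathrm M_m H(\mathcal S+m)$. Then
$$\inf_mb(\mathcal S+m)\le\tau_{\mathcal S}^2+\psi(\mathcal S)\le\sup_mb(\mathcal S+m), \tag{10}$$
and $\psi$ has three properties:

(i) $\psi(\mathcal S+m)=\psi(\mathcal S)$.

(ii) $|\psi|\le q$.

(iii) If two entries of the table are never observed together, every mixed second difference of $\psi$ in those two entries is zero.

Property (iii) holds for $H$ because each of its terms omits at least one of the two entries. It passes to $\psi$ by linearity.

*Step 3: the average is quadratic.* Fix the outcomes of all units except $i$. No two outcomes of unit $i$ are observed together, so by (iii), $\psi=\sum_zf_z(Y_i(z))$ for some functions $f_z$. By (i),
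$$\sum_z\{f_z(y_z+u)-f_z(y_z)\}=0\qquad\text{for all }y_1,\dots,y_J,u.$$
Varying one $y_z$ at a time shows that $f_z(y+u)-f_z(y)$ does not depend on $y$. So $f_z-f_z(0)$ is additive. By (ii) it is locally bounded, and it is therefore linear.

Thus $\psi$ is affine in the outcome vector of each unit separately. It is consequently a polynomial in which each monomial uses each unit at most once. Scaling $\mathcal S$ toward zero and toward infinity in (ii) removes all degrees except two. So $\psi$ is a quadratic form containing only products of outcomes of different units.

*Step 4: identifying the form.* By Equation 10, the quadratic form $\varphi=\tau_{\mathcal S}^2+\psi$ is positive semidefinite. On a table that is zero outside unit $i$, it equals $\tau_i^2/n^2$. Such tables with $\tau_i=0$ therefore lie in its null space. Taken over all $i$, they span the tables with $\boldsymbol\tau=0$. Hence $\varphi=\boldsymbol\tau'Q\boldsymbol\tau/n^2$ for some $Q\succeq0$ with unit diagonal.

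For $i\ne j$, the coefficient of $Y_i(z)Y_j(z')$ in $\psi$ is $2g(z)g(z')(Q_{ij}-1)/n^2$. By (iii), $Q_{ij}=1$ for linked units. Write $Q_{ij}=v_i'v_j$ with unit vectors $v_i$. Linked units have equal vectors, so $v_i$ is constant on each implicit block. Thus $Q\in\mathcal Q$, and Equation 10 is (a). ∎

## C Proofs of Theorem 3.3.1 and Corollary 3.3.1

*Proof of Theorem 3.3.1.* Take a conservative, null-exact estimator and its matrix $Q$ from Theorem 3.2.1. Let $v_l$ be the unit vector of implicit block $l$. On an additive table $\boldsymbol\tau=\tau_{\mathcal S}\mathbf 1$, so the triangle inequality gives
$$\sup_mb(\mathcal S+m)\ge\tau_{\mathcal S}^2\Big|\sum_lw_lv_l\Big|^2\ge\tau_{\mathcal S}^2\,(2w_1-1)_+^2.$$
Every $\mathcal S+m$ is additive. Hence no Neyman estimator exists if $w_1>1/2$.

If $w_1\ge1/2$, let $u_i=1$ on the largest implicit block and $u_i=-1$ elsewhere. Then $Q=uu'\in\mathcal Q$, and $\widehat\sigma_Q^2$ has bias $(2w_1-1)^2\tau_{\mathcal S}^2$ on additive tables. This attains the bound, and it gives a Neyman estimator when $w_1=1/2$. If $w_1<1/2$, use $\widehat\sigma^2_{(IB)}$. ∎

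*Proof of Corollary 3.3.1.* A conservative estimator with finite $\Lambda$ is null-exact. Its matrix from Theorem 3.2.1 satisfies $\boldsymbol\tau'Q\boldsymbol\tau\le\Lambda\sum_i\delta_i^2$ for all $\boldsymbol\tau$. So $Q\mathbf 1=0$ and $\lambda_{\max}(Q)\le\Lambda$. Conversely, $\Lambda(\widehat\sigma^2_Q)=\lambda_{\max}(Q)$ when $Q\mathbf 1=0$. These matrices form a nonempty compact set, which gives the formula for $\Lambda^*$.

Taking $\boldsymbol\tau$ to be the indicator of the largest implicit block gives $N_1^2\le\Lambda N_1(1-w_1)$, the lower bound.

Keeping only $l=1$ in the sum in Equation 2 gives $c\le(1-2w_1)/(1-w_1)^2$. Hence
$$\frac{a_l}{w_l}\le\frac{c\,w_1}{1-2w_1}\le\frac{w_1}{(1-w_1)^2}.$$
The upper bound follows because $\sum_lw_l(\bar\tau_l-\tau_{\mathcal S})^2\le n^{-1}\sum_i\delta_i^2$. ∎

## D Creation and bias of $\widehat\sigma^2_{(HY)}$

*Proof of Theorem 4.1.1.* Clearly (b) implies (a), and (a) implies (c) by Theorem 3.3.1. Assume (c).

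Suppose first that a small block, say block 1, has exactly $n/2$ units. Let $\widehat\tau_{rest}$ be the estimator from the other blocks. By independence, $(\widehat\tau_1-\widehat\tau_{rest})^2/4$ has bias equal to one quarter of the squared difference of their means. It is therefore a nonnegative Neyman estimator.

Otherwise let $p_k=n_k/n$, let $\tau_{k,\mathcal S}$ and $V_k$ be the mean and variance of $\widehat\tau_k$, and let $\alpha_k$ be the coefficient of $(\widehat\tau_k-\widehat\tau)^2$ in $\widehat\sigma^2_{(HY)}$. By Equation 2, $\sum_k\alpha_k=1-c$. As in Pashley and Miratrix, independence gives
$$\mathbb E\sum_k\alpha_k(\widehat\tau_k-\widehat\tau)^2=\sum_k\{\alpha_k(1-2p_k)+p_k^2(1-c)\}V_k+\sum_k\alpha_k(\tau_{k,\mathcal S}-\tau_{\mathcal S})^2.$$
For a small block the coefficient of $V_k$ is $p_k^2$.

For a big block, $\alpha_k=cp_k/(n-2)$, and Neyman's bias formula is
$$\mathbb E\widehat\sigma_k^2=V_k+\frac{\sum_{i\in k}(\tau_i-\tau_{k,\mathcal S})^2}{n_k(n_k-1)}.$$
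Adding the term $\alpha_k(n_k-1)\widehat\sigma_k^2$ brings the coefficient of $V_k$ to
$$\alpha_kp_k(n-2)+p_k^2(1-c)=p_k^2.$$

The terms in $V_k$ thus sum to $\operatorname{var}(\widehat\tau)$, and the bias is
$$\sum_{k\text{ small}}\alpha_k(\tau_{k,\mathcal S}-\tau_{\mathcal S})^2+\frac c{n(n-2)}\sum_{k\text{ big}}\sum_{i\in k}\delta_i^2.$$
This is Equation 3. ∎

## E Creation and bias of $\widehat\sigma^2_{(SYM)}$

### E.1 Reduction to a matrix problem

Let $\mu_i=\{Y_i(t)+Y_i(c)\}/2$. In a symmetric design,
$$Y^{obs}=\mu+\tfrac12D\circ\boldsymbol\tau,\qquad \widehat\tau=\frac2nD'Y^{obs}=\tau_{\mathcal S}+\frac2nD'\mu,\qquad \operatorname{var}(\widehat\tau)=\frac4{n^2}\mu'\Sigma\mu.$$
Suppose that $A(D)=A(-D)\succeq0$ and $\mathbb EA(D)=\Sigma$. The cross term $\mu'A(D)(D\circ\boldsymbol\tau)$ is odd in $D$, so it has mean zero. The estimator $4n^{-2}Y^{obs\prime}A(D)Y^{obs}$ therefore has bias
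$$b(\mathcal S)=\frac1{n^2}\mathbb E\big[(D\circ\boldsymbol\tau)'A(D)(D\circ\boldsymbol\tau)\big]\ge0. \tag{11}$$
It follows that any even solution of
$$A(D)\succeq0,\qquad A(D)D=0,\qquad \mathbb EA(D)=\Sigma \tag{12}$$
gives a nonnegative Neyman estimator.

Conversely, every nonnegative quadratic Neyman estimator satisfies Equation 12. Tables with $\boldsymbol\tau=0$ give $\mathbb EA(D)=\Sigma$. The table with $\mu=0$ and $\boldsymbol\tau=\mathbf 1$ gives $\mathbb E[D'A(D)D]=0$, and hence $A(D)D=0$.

### E.2 Two lemmas

**Lemma E.1.** *For every $D$ let $\mathcal U(D)=\mathcal U(-D)$ be a subspace of $\mathbb R^n$, and let $C$ be symmetric. Suppose that $\operatorname{tr}(HC)\ge0$ for each symmetric $H$ that is positive semidefinite on every $\mathcal U(D)^\perp$. Then $C=\mathbb EA(D)$ for some even $A(D)\succeq0$ that vanishes on $\mathcal U(D)$.*

*Proof.* Ignore evenness at first. The attainable means form a convex cone. It is closed, because a bound on $\operatorname{tr}\mathbb EA(D)$ bounds each of the finitely many matrices $A(D)$.

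If $C$ were outside the cone, there would be a symmetric $H$ with $\operatorname{tr}(HC)<0$ and nonnegative inner product with every member of the cone. The cone contains $xx'$ whenever $x\perp\mathcal U(D)$ for some $D$. So $H$ would contradict the hypothesis. Finally, replace $A(D)$ by $\{A(D)+A(-D)\}/2$. ∎

**Lemma E.2.** *Suppose that the symmetric matrix $H$ is positive semidefinite on every hyperplane $D^\perp$ and has a negative eigenvalue $-\eta$. Then $\operatorname{tr}(H\Sigma)\ge2n\eta(1-2\rho)$.*

*Proof.* Scale so that $\eta=1$. There is only one negative eigenvalue, counting multiplicity, since a plane on which $H$ is negative definite would meet $D^\perp$ in a nonzero vector. So
$$H=\Gamma-aa',\qquad |a|=1,\qquad \Gamma\succeq0,\qquad \Gamma a=0.$$
Write $D=\alpha a+U$ with $U\perp a$. The vector $x=\alpha U-|U|^2a$ is orthogonal to $D$, so
$$0\le x'Hx=\alpha^2\,D'\Gamma D-|U|^4.$$
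By the inequality of arithmetic and geometric means, $2|U|^2\le\alpha^2+D'\Gamma D$. Since $|U|^2=n-\alpha^2$,
$$D'HD=D'\Gamma D-\alpha^2\ge2n-4\alpha^2.$$
Take expectations and use $\mathbb E\alpha^2=a'\Sigma a\le n\rho$. ∎

### E.3 Proof of Theorem 4.2.1 (Nonnegativity)

(a) Let $H$ be positive semidefinite on every $D^\perp$. If $H\succeq0$, then $\operatorname{tr}(H\Sigma)\ge0$. Otherwise Lemma E.2 gives the same conclusion. Lemma E.1, with $\mathcal U(D)=\operatorname{span}(D)$, now supplies an even solution of Equation 12.

(b) Let $\mathcal R$ be the range of $\Sigma$, which contains every $D$. On the symmetric matrices with range in $\mathcal R$, define
$$F(G)=\tfrac12\mathbb E\|(PGP)_+\|^2-\operatorname{tr}(G\Sigma).$$
The function $\frac12\|M_+\|^2$ is half the squared distance from $M$ to the negative semidefinite cone. It is convex, with gradient $M_+$. So $F$ is convex, with gradient $\mathbb E(PGP)_+-\Sigma$. This gradient also has range in $\mathcal R$, because $P\mathcal R\subseteq\mathcal R$.

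We claim that $F(tG)\to\infty$ as $t\to\infty$ for each $G\ne0$. This is clear if the quadratic term is positive. If that term is zero, then $H=-G$ is positive semidefinite on every $D^\perp$, and there are two cases:

- If $H\succeq0$, then $\operatorname{tr}(H\Sigma)>0$ because $\Sigma$ is positive definite on $\mathcal R$.
- Otherwise $\operatorname{tr}(H\Sigma)>0$ by Lemma E.2 and $\rho<1/2$.

This proves the claim. The closed convex set $\{F\le0\}$ contains the origin and no ray from it, so it is compact. Hence $F$ has a minimizer, and the minimizer solves Equation 4.

For any solution $G$ of Equation 4, the matrices $A=(PGP)_+$ are even and satisfy Equation 12. Let $\tilde A$ be any solution of Equation 12. Since $A-PGP\succeq0$ and $P\tilde AP=\tilde A$,
$$\mathbb E\operatorname{tr}(A\tilde A)\ge\mathbb E\operatorname{tr}(PGP\tilde A)=\operatorname{tr}(G\Sigma)=\mathbb E\operatorname{tr}(PGPA)=\mathbb E\|A\|^2.$$
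Therefore $\mathbb E\|\tilde A\|^2\ge\mathbb E\|A\|^2+\mathbb E\|\tilde A-A\|^2$. This proves unique minimality, and it shows that the estimator does not depend on the solution chosen.

(c) Equation 12 gives
$$a'A(D)a=(Pa)'A(D)(Pa)\le\Big\{1-\frac{(a'D)^2}{n}\Big\}\operatorname{tr}A(D).$$
Replace $(a'D)^2$ by its minimum and take expectations, using $\mathbb E\operatorname{tr}A(D)=n$. If $|a'D|$ is constant for a leading eigenvector, both terms in the resulting inequality equal $n\rho$. ∎

### E.4 Proof of Theorem 4.3.1 (Computation, bias and stability)

*The iteration.* Let $M=I/2-\Sigma/n$, which is positive definite. Then $\mathcal L(G)=MG+GM$, so
$$\mathcal L^{-1}(C)=\int_0^\infty e^{-tM}Ce^{-tM}\,dt.$$
In particular $\mathcal L^{-1}$ preserves the semidefinite order. Put
$$\bar G=\mathcal L^{-1}(\Sigma)=\Sigma(I-2\Sigma/n)^{-1},\qquad \kappa=\frac\rho{1-2\rho}<1.$$
Then $D'\bar GD\le\kappa n^2$ for every $D$. The update $\Phi$ in Equation 5 therefore has two properties:

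- If $0\preceq G\preceq\bar G$, then $(1-\kappa)\bar G\preceq\Phi(G)\preceq\bar G$.
- If $\pm(G-\tilde G)\preceq\epsilon\bar G$, then $\pm\{\Phi(G)-\Phi(\tilde G)\}\preceq\kappa\epsilon\bar G$.

So the iterates converge geometrically to a fixed point $G$ with
$$(1-\kappa)\Sigma\preceq G\preceq\frac{\Sigma}{1-2\rho}. \tag{13}$$
At this point,
$$\mathbb E[PGP]=\mathcal L(G)+n^{-2}\,\mathbb E[(D'GD)DD']=\Sigma.$$
Since $PGP\succeq0$, this is Equation 4. Also $PY^{obs}=R$, which gives the stated form of the estimator.

*Bias.* We have $P(D\circ\boldsymbol\tau)=D\circ\delta$. Equations 11 and 13 give
$$n^2b(\mathcal S)=\mathbb E[(D\circ\delta)'G(D\circ\delta)]\le\frac{\delta'(\Sigma\circ\Sigma)\delta}{1-2\rho}.$$
The largest eigenvalue of $\Sigma\circ\Sigma$ is at most its largest row sum.

*Stability.* Write $\|x\|_\Sigma^2=x'\Sigma x$, so that $\sigma=2\|\mu\|_\Sigma/n$. For $\rho\le1/4$, Equation 13 implies $(1-2\rho)\Sigma\preceq G\preceq(1+4\rho)\Sigma$. Hence
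$$\frac{\widehat\sigma_{(SYM)}}\sigma=\gamma\,\frac{\|R\|_\Sigma}{\|\mu\|_\Sigma}\quad\text{with }|\gamma-1|\le2\rho,\qquad R=\mu+\tfrac12D\circ\delta-\frac{D'\mu}nD.$$
By Cauchy–Schwarz, $\|R\|_\Sigma/\|\mu\|_\Sigma\ge\mu'\Sigma R/\|\mu\|_\Sigma^2=1+\xi_1-\xi_2$, where
$$\xi_1=\frac{D'(\delta\circ\Sigma\mu)}{2\|\mu\|_\Sigma^2},\qquad \xi_2=\frac{(D'\mu)(D'\Sigma\mu)}{n\|\mu\|_\Sigma^2}.$$
Using $\Sigma\preceq n\rho I$,
$$\mathbb E\{D'(\delta\circ\Sigma\mu)\}^2\le(n\rho)^2\max_i\delta_i^2\,\|\mu\|_\Sigma^2,\qquad \mathbb E(D'\Sigma\mu)^2\le(n\rho)^2\|\mu\|_\Sigma^2.$$
It follows that $\mathbb E|\xi_1|\le\rho\max_i|\delta_i|/\sigma$ and $\mathbb E|\xi_2|\le\rho$. Equation 6 follows from
$$\big(1-\widehat\sigma_{(SYM)}/\sigma\big)_+\le2\rho+|\xi_1|+|\xi_2|.$$

Under additivity $\delta=0$. Since $\|D\|_\Sigma\le n\sqrt\rho$, we have $\|R-\mu\|_\Sigma\le\sqrt\rho\,|D'\mu|$. So $\|R\|_\Sigma/\|\mu\|_\Sigma-1$ has root mean square at most $\sqrt\rho$. The root mean square of $\widehat\sigma_{(SYM)}/\sigma-1$ is then at most
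$$2\rho+(1+2\rho)\sqrt\rho\le2.5\sqrt\rho,$$
which gives Equation 7. ∎

### E.5 Proof of Theorem 4.4.1 (Covariates)

Let $K=I-\Pi(D)$, so that $\mathbb EK\succeq I/2$. We check the hypothesis of Lemma E.1 with $C=I$ and $\mathcal U(D)$ the range of $\Pi(D)$.

Let $H=H_+-H_-$ be positive semidefinite on the range of every $K$. Let $N$ be the orthogonal projection onto the range of $H_-$, and put $\bar N=I-N$. Since $KHK\succeq0$,
$$0\le\operatorname{tr}(HKNK)=\operatorname{tr}\big[H_+\{\bar NK\bar N-(\bar NK\bar N)^2\}\big]-\operatorname{tr}\big[H_-(NKN)^2\big].$$
The matrix in braces is at most $I/4$, because $x-x^2\le1/4$. Expanding $(NKN-N/2)^2\succeq0$ gives $(NKN)^2\succeq NKN-N/4$, whose mean is at least $N/4$. Taking expectations in the display gives
$$0\le\tfrac14(\operatorname{tr}H_+-\operatorname{tr}H_-)=\tfrac14\operatorname{tr}H.$$

Lemma E.1 now gives even matrices $B(D)\succeq0$ with mean $I$ and $B(D)\Pi(D)=0$. Take $A(D)=\Sigma^{1/2}B(D)\Sigma^{1/2}$. Its mean is $\Sigma$, and the bias in Equation 11 vanishes for $\boldsymbol\tau\in\mathcal T$. ∎

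## F Calculations for the examples

**Equation 8.** Let $\varepsilon$ be uniform on $\{-1,1\}^n$, let $a$ be a unit vector, and let $\zeta$ be an independent standard normal variable. Since $\mathbb Ee^{ta'\varepsilon}\le e^{t^2/2}$,
$$\mathbb Ee^{(a'\varepsilon)^2/4}=\mathbb Ee^{\zeta a'\varepsilon/\sqrt2}\le\mathbb Ee^{\zeta^2/4}=\sqrt2.$$
The design is uniform on at least $p\,2^n/(n+1)$ assignments. By Jensen's inequality,
$$e^{a'\Sigma a/4}\le\mathbb Ee^{(a'D)^2/4}\le\sqrt2\,(n+1)/p.$$
Taking logarithms and maximizing over $a$ gives the bound.

**The nearly deterministic design.** Let $d$ be the initial split. Then $D=\pm(d-2e_i+2e_j)$, with $i$ and $j$ independent and uniform on the positive and negative sides. For $a=d/\sqrt n$, we have $(a'D)^2=(n-4)^2/n$ at every assignment.

The matrix $\Sigma$ has eigenvalue $(n-4)^2/n$ on $d$, zero on $\mathbf 1$, and $8/n\le n/2$ on their orthogonal complement. By parts (a) and (c) of Theorem 4.2.1, a nonnegative quadratic Neyman estimator exists exactly when $(n-4)^2\le n^2/2$. For even $n\ge4$ this means $n\le12$.

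**Unequal allocation.** Let $T$ be the vector of treatment indicators. Any two rows agree in some column and differ in another, so all four joint assignments are possible.

Let $\mathcal R$ consist of the vectors $x=\sum_{j=1}^{10}f_j$, where $f_j$ is a mean-zero function of the level in column $j$. By orthogonality of the array, $\mathcal R$ has dimension 20 and the covariance of $T$ is a multiple of the projection onto $\mathcal R$.

Suppose that $Y^{obs\prime}A(T)Y^{obs}$ is a nonnegative Neyman estimator. The true variance is zero for a sharp null table with baselines orthogonal to $\mathcal R$. It is also zero for the table with $Y_i(t)=1$ and $Y_i(c)=0$ for all $i$. The estimator must vanish at every assignment for these tables. So the range of $A(T)$ lies in $\mathcal R\cap T^\perp$.

Take $x$ in this space, and let $T$ come from column $j_0$. The condition $x\perp T$ says that $f_{j_0}$ is zero on the treated rows. Since the array has strength three, the other $f_j$ remain orthogonal on those rows, with unchanged mean squares. Thus $\sum_iT_ix_i^2\le|x|^2/3$. Applying this to the eigenvectors of $A(T)$ gives
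$$\sum_iT_iA_{ii}(T)\le\tfrac13\operatorname{tr}A(T). \tag{14}$$

The bias is a positive semidefinite quadratic form that vanishes on sharp null tables, so it is unchanged by baselines. By Theorem 3.2.1 it equals $\boldsymbol\tau'Q\boldsymbol\tau/n^2$ with $Q_{ii}=1$. For a table with a single nonzero entry, the estimator therefore has mean $\mathbb E\widehat\tau^{\,2}$. This gives
$$\mathbb E[T_iA_{ii}]=\frac3{n^2},\qquad \mathbb E[(1-T_i)A_{ii}]=\frac3{2n^2}.$$
The treated units thus carry two thirds of the expected trace, which contradicts Equation 14. ∎
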